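# Bipartite Consensus without Dwell Time in Open Multi-agent Systems over Undirected Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single integrators that join and leave an undirected signed network whose links may appear, disappear and change sign forever. We assume only that entry states are bounded and that finitely many changes occur in finite time. No dwell time, connectivity or bound on the network size is imposed. We give a bounded-gain protocol, based on the errors and ages of an agent's own links, under which the error on every persistent link is $O(t^{-1/2})$, with a leading constant independent of the network. Each component of the persistent graph therefore reaches bipartite consensus if it is structurally balanced, and trivial consensus otherwise. The worst-case rate is optimal among anonymous, monotone, Lipschitz protocols that use link errors, signs, ages and time. In that class we also determine, up to absolute constants, the least ultimate error compatible with absorbing new links at rate $\lambda$ under a gain $K\ge\lambda$. It scales as $\sqrt{\lambda/K}$ on signed networks, even balanced ones, and as $\lambda/K$ on cooperative networks.

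## I. Introduction

In an open multi-agent system (OMAS), the population and the interaction graph change while the control law is running. The members of a social network or a robotic fleet seldom control these changes. They cannot know how often changes will occur, how large the network will become, or whether it will ever settle.

One line of research describes the disagreement sustained by random arrivals and departures [1], [2], and the limits that they place on any averaging algorithm [3]. Stability notions for states of varying dimension were introduced in [4]. In [5], an OMAS is treated as a switched system, and practical stability is derived from a transition-dependent average dwell time.

Antagonism is commonly modeled by signed graphs. On a fixed connected graph, the linear protocol yields bipartite consensus under structural balance and drives all states to zero otherwise [6]. Sekercioglu, Fontan and Dimarogonas carried this question over to OMAS, first for undirected graphs [7] and then for digraphs [8]. Their stability results require a dwell time computed from Lyapunov equations for the individual modes. In [7], the number of modes is finite, and exact convergence is obtained after a last switch, once the system has become closed.

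In this paper, we show that on undirected graphs a different protocol removes all of these restrictions. Suppose that agents enter with states in $[-B,B]$ and that finitely many changes occur in finite time. Let $e_k$ be the error on link $k$, and let $a_k$ be its age, the time since it appeared or last changed sign. Our main result, Theorem 3, provides a protocol of gain $K$ for which

$$
|e_k(t)|\le 2B\ln\frac{t}{a_k(t)}+\frac{6B}{\sqrt{Kt}}
$$

on every link of every such network. The dichotomy of [6] then holds on the graph of persistent links, whatever happens elsewhere. A second tuning gives practical stability with a bound that depends on the age alone (Theorem 2).

We also prove lower bounds for anonymous, monotone, Lipschitz protocols that use link errors, signs, ages and time. In this class, the worst-case rate $t^{-1/2}$ cannot be improved (Corollary 1), and the ultimate error in Theorem 2 has the optimal order (Theorem 5). Cooperative networks allow a quadratically smaller ultimate error. Thus antagonism has a cost in design, although each balanced graph is gauge equivalent to a cooperative one. For edge-based protocols with bounded link forces, the best ultimate error decreases only logarithmically with the gain.

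Our approach combines two existing ideas. The first is to give a new link a tolerance that shrinks with its age. It comes from gradient clock synchronization, where Kuhn, Locher and Oshman proved an inverse trade-off between stable skew and stabilization time [9]; see also [10]. Those works treat drifting clocks on a fixed set of nodes under a connectivity assumption, and their bounds depend on the size or diameter of the network. Our cooperative law is an analogue of their trade-off.

The second idea is that midrange updates improve a concave modulus of continuity, as shown by Amir, Nazarov and Peres [11, Sec. 2]. On a fixed unsigned graph, our upper bound is essentially a continuous-time form of their argument. The contributions here are the protocol with logarithmic age priorities, a Lyapunov function that survives arbitrary changes of a signed graph, and the matching lower bound for signed networks.

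*Notation:* $z_+=\max\{z,0\}$. The set of neighbors of agent $i$ is $\mathcal N_i$, and $\max_j$ ranges over $\mathcal N_i$. For a sequence $(Y_i)$, we write $\Delta Y_i=Y_{i+1}-2Y_i+Y_{i-1}$.

## II. Preliminaries on Signed Graphs and Signed Walks

A signed graph is a simple undirected graph with a sign $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ on each link. It is *cooperative* if all signs are positive. It is *structurally balanced* (SB) if there is a gauge $d_i\in\{\pm1\}$ with $\sigma_{ij}=d_id_j$ on every link, and *structurally unbalanced* (SUB) otherwise.

In a connected SUB graph, finite or infinite, every node lies on a closed walk whose signs have product $-1$. Otherwise, multiplying signs along walks from that node would define a gauge.

Given states $x_i\in\mathbb R$, the error on the link $k=\{i,j\}$, as seen by $i$, is

$$
e_{ij}=x_i-\sigma_{ij}x_j .
$$

Since $e_{ji}=-\sigma_{ij}e_{ij}$, we may write $|e_k|=|e_{ij}|$.

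**Definition 1.** A *signed walk* $\gamma$ of length $n\ge0$ is a walk $i_0,\dots,i_n$ together with signs $d_0,\dots,d_n$ satisfying $d_m=\sigma_{i_{m-1}i_m}d_{m-1}$. Nodes and links may repeat. Its *rise* is $r(\gamma)=d_nx_{i_n}-d_0x_{i_0}$.

These are the walks in the lifted graph of [12].

**Lemma 1.** For every signed walk, the following hold.

(i) $r(\gamma)=\sum_{m=1}^n d_m e_{i_mi_{m-1}}$.

(ii) Appending a neighbor $j$ of $i_n$ adds $-d_ne_{i_nj}$ to the rise.

(iii) The reversed walk $i_n,\dots,i_0$, with signs $-d_n,\dots,-d_0$, has the same rise.

*Proof.* We have $d_mx_{i_m}-d_{m-1}x_{i_{m-1}}=d_me_{i_mi_{m-1}}=-d_{m-1}e_{i_{m-1}i_m}$, which gives (i) and (ii). Item (iii) follows from the definition. ∎

We will repeatedly use a standard maximum principle.

**Lemma 2.** Let $V$ be the maximum of finitely many $C^1$ functions on $(t',t'')$, with $\limsup_{t\downarrow t'}V(t)\le0$. Suppose that whenever $V>0$, each function attaining the maximum has a nonpositive derivative. Then $V\le0$ on $(t',t'')$.

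*Proof.* The function $V_+$ is locally Lipschitz, and its derivative is nonpositive almost everywhere. It is therefore nonincreasing, and it tends to zero as $t\downarrow t'$. ∎

## III. Model and Problem Formulation

An *open network* is a signed graph $\mathcal G(t)$ that is constant on the intervals $[t_l,t_{l+1})$, where $0=t_0<t_1<\cdots$. At a switching instant $t_l$, any number of agents may arrive or leave, and any number of links may appear, disappear or change sign. Agents that stay keep their states, and

$$
\dot x_i=u_i,\qquad x_i\in\mathbb R. \tag{1}
$$

The following two assumptions hold throughout.

**Assumption 1.** Each $\mathcal G(t)$ is finite, and each bounded interval contains finitely many switching instants.

**Assumption 2.** Every agent, including those present at time $0$, enters with a state in $[-B,B]$, where $B>0$.

A link is *born* whenever it appears or changes sign. The initial links are born at time $0$, and all links of an arriving agent are born on its arrival. The *age* $a_k(t)=a_{ij}(t)\le t$ is the time since the latest birth of the link. An agent can measure it with a local timer.

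A link is *persistent* if, from some time on, it is present with a fixed sign. The persistent links and their endpoints form the *persistent graph* $\mathcal G_\infty$, which may be infinite.

**Definition 2.** A protocol is *admissible with gain $K$* if all agents apply the same function

$$
u_i=F\big(t,\{(e_{ij},\sigma_{ij},a_{ij})\}_{j\in\mathcal N_i}\big)
$$

of time and of the unordered list of their link data, and:

(a) $F$ is continuous for positive times and ages, and vanishes when all errors vanish or the list is empty;

(b) $F$ is nonincreasing in each $e_{ij}$;

(c) $F$ is $K$-Lipschitz in $(e_{ij})_j$ for the maximum norm.

On graphs of degree at most $D$, the linear protocol $u_i=-k_1\sum_je_{ij}$ of [6], [7] is admissible with gain $k_1D$. Every admissible protocol satisfies $|u_i|\le K\max_j|e_{ij}|$ and, for $d\in\{\pm1\}$,

$$
d\,e_{ij}\ge0\ \text{ for all } j\in\mathcal N_i\quad\Longrightarrow\quad d\,u_i\le0. \tag{2}
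$$

**Lemma 3.** Under an admissible protocol, (1) has a unique solution. It is $C^1$ between switching instants, and $|x_i(t)|\le B$ for every agent present at time $t$.

*Proof.* On each interval, the vector field is Lipschitz in $x$ uniformly in time, vanishes at $x=0$, and is continuous in the interior. This gives existence, uniqueness and regularity. If $dx_i$ equals the largest modulus of all states, then $de_{ij}\ge0$ for all $j$, so $d\dot x_i\le0$ by (2). Apply Lemma 2 to the functions $\pm x_i-B$ on successive intervals. ∎

Our first objective is a link-wise form of practical stability.

**Definition 3.** A protocol is *$(\lambda,\varepsilon)$-practically stable* on a class of open networks if

$$
|e_k(t)|\le 2B\exp(-\lambda a_k(t))+\varepsilon \tag{3}
$$

for every network in the class, all entry states in $[-B,B]$, every time $t$ and every link present at that time.

Our second objective is that $e_k(t)\to0$ on every persistent link. For both, we use the *seniority protocol*

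$$
u_i=\frac K2\Big[\max_j\big(w(a_{ij})-e_{ij}\big)-\max_j\big(w(a_{ij})+e_{ij}\big)\Big], \tag{4}
$$

where $w:(0,\infty)\to\mathbb R$ is continuous and increasing, and $u_i=0$ for an isolated agent. This protocol is admissible with gain $K$, whatever the degrees. If all links of agent $i$ have the same age, it steers $x_i$ toward the midrange of the values $\sigma_{ij}x_j$. Otherwise, older links receive priority.

**Remark 1.** An admissible protocol cannot meet the objectives by always sending the states to zero. Suppose that all graphs $\mathcal G(t)$ share a gauge $d$, and that agents enter with $d_ix_i\in[m,M]$. Then $d_ie_{ij}=d_ix_i-d_jx_j$, so (2) and Lemma 2 show that $d_ix_i$ stays in $[m,M]$.

## IV. A Lyapunov Function on Signed Walks

We assign to each link a *slack* $s_k(t)=s_{ij}(t)\ge0$, of class $C^1$ while its age is positive. We then compare the rise of each walk with its total slack plus a concave function of its length. For $d\in\{\pm1\}$, let

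$$
P_i^{d}=\max_j\,(d\,e_{ij}-s_{ij}).
$$

**Theorem 1.** Consider (1) under an admissible protocol of any gain. Let $R:(0,\infty)\to(0,\infty)$ be $C^1$ and nondecreasing, let $\mu(t)\ge0$, and set $h=2B/R^2$. Suppose the following.

(H1) $-\dot s_k\le\mu s_k$ whenever $s_k\le2B$.

(H2) Each link born at $t_l$ satisfies $\liminf_{t\downarrow t_l}s_k(t)\ge2B$. For $l=0$, this may be replaced by $R(0^+)<1$.

(H3) Between switching instants, whenever $P_i^d\ge g$ and $P_i^{-d}\le g-h$ for some $g\in[h,4B/R]$, we have

$$
d\,u_i\le-B\Big(\mu+\frac{\dot R}{2R}\Big).
$$

Then every link of positive age satisfies

$$
|e_k(t)|\le s_k(t)+\frac{4B}{R(t)}. \tag{5}
$$

*Proof.* For integers $n\ge0$, define

$$
\omega_n=2B\big[1-(1-n/R)_+^2\big].
$$

Then $\omega_0=0$, $\omega_n=2B$ for $n\ge R$, and $0\le\omega_n-\omega_{n-1}\le4B/R$.

Let $1\le n<R$ and $\rho=R-n$. We have

$$
-\Delta\omega_n=h\big[(\rho+1)^2-2\rho^2+(\rho-1)_+^2\big].
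$$

The bracket equals $2$ if $\rho\ge1$, and equals $1+2\rho-\rho^2\ge1$ otherwise. Hence, for $1\le n<R$,

$$
-\Delta\omega_n\ge h,\qquad -\dot\omega_n=4B\,\frac nR\Big(1-\frac nR\Big)\frac{\dot R}{R}\le B\frac{\dot R}{R}. \tag{6}
$$

For a signed walk $\gamma$ of length $n$ in $\mathcal G(t)$, let

$$
W_\gamma=r(\gamma)-\sum_{k\in\gamma}s_k-\omega_n,\qquad V=\max_\gamma W_\gamma ,
$$

where links are counted with multiplicity. Walks of length zero have $W_\gamma=0$. By Lemma 3, $r(\gamma)\le2B$, so $W_\gamma\le0$ when $n\ge R$. Thus, on a bounded interval without switches, $V$ is the maximum of finitely many $C^1$ functions. We show that $V\equiv0$.

*Between switches.* Suppose that $V(t)>0$, and let $\gamma$ attain the maximum. Then $1\le n<R$ and $\sum_{k\in\gamma}s_k<2B$. By (H1),

$$
-\sum_{k\in\gamma}\dot s_k\le2B\mu. \tag{7}
$$

Write $i=i_n$, $d=d_n$ and $g=\omega_n-\omega_{n-1}$. By (6) and the bounds on the increments of $\omega$, we have $g\in[h,4B/R]$. Deleting the last step cannot increase $W_\gamma$, so Lemma 1(i) gives

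$$
P_i^d\ge d\,e_{i\,i_{n-1}}-s_{i\,i_{n-1}}\ge g .
$$

Appending a step cannot increase $W_\gamma$ either, so Lemma 1(ii) and (6) give

$$
P_i^{-d}\le\omega_{n+1}-\omega_n\le g-h .
$$

Therefore (H3) applies to $d_nu_{i_n}$. By Lemma 1(iii), the reversed walk also attains the maximum, so the same bound holds for $-d_0u_{i_0}$. Adding the two bounds yields

$$
\frac{d}{dt}r(\gamma)\le-2B\mu-B\frac{\dot R}R .
$$

Together with (6) and (7), this gives $\dot W_\gamma\le0$.

*At switches.* Suppose that $V=0$ on all earlier open intervals, and consider a walk of positive length in $\mathcal G(t_l)$. If none of its links is born at $t_l$, then it was a signed walk just before $t_l$, and $W_\gamma$ is continuous at $t_l$. If it contains a link $k$ born at $t_l$, then $W_\gamma\le2B-s_k$, and (H2) applies. In both cases,

$$
\limsup_{t\downarrow t_l}W_\gamma(t)\le0 .
$$

This also holds when $l=0$ and $R(0^+)<1$, since then $n\ge R(t)$ for small $t$.

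Lemma 2 and induction on $l$ now give $V\equiv0$. Applying this to the two signed versions of a single link gives $|e_k|\le s_k+\omega_1\le s_k+4B/R$. For links of positive age, the bound extends to switching instants by continuity. ∎

## V. Bipartite Consensus on OMAS without Dwell Time

Protocol (4) is unchanged if the same quantity is added to all the values $w(a_{ij})$. We may therefore choose slacks $s_k=c(t)-w(a_k)$, where the function $c$ is used only in the analysis. With such slacks,

$$
d\,u_i=\frac K2\big(P_i^{-d}-P_i^d\big),\qquad d\in\{\pm1\}.
$$

Under the premise of (H3), this is at most $-Kh/2=-KB/R^2$. Hence (H3) holds whenever

$$
\mu+\frac{\dot R}{2R}\le\frac K{R^2}. \tag{8}
$$

We first establish practical stability, and then exact convergence.

**Theorem 2.** Let $\lambda>0$ and $w(a)=-2B\exp(-\lambda a)$. Under Assumptions 1 and 2, the closed loop (1), (4) satisfies

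$$
|e_k(t)|\le2B\exp(-\lambda a_k(t))+4B\sqrt{\lambda/K}
$$

on every link of every open network.

*Proof.* Take $s_k=2B\exp(-\lambda a_k)$, $\mu=\lambda$ and $R=\sqrt{K/\lambda}$. Then (H1), (H2) and (8) hold, so Theorem 1 applies. For links of age zero, the claim follows from Lemma 3. ∎

**Remark 2.** The result extends to heterogeneous nonlinear agents $\dot x_i=f_i(t,x_i)+u_i$. Let $f_i$ be continuous and Lipschitz in $x_i$, with $|f_i|\le\delta$ on $[-B,B]$ and $x_if_i\le0$ for $|x_i|\ge B$. Lemma 3 remains valid. With $R^2=K/(\lambda+\delta/B)$, condition (H3) holds for $\dot x_i$ in place of $u_i$, and the same proof gives the ultimate bound $4B\sqrt{(\lambda+\delta/B)/K}$.

**Theorem 3.** Let $b>0$ and $w(a)=b\ln a$. Under Assumptions 1 and 2, the closed loop (1), (4) satisfies

$$
|e_k(t)|\le b\ln\frac t{a_k(t)}+2B\sqrt{\frac{4\kappa+1}{Kt}},\qquad \kappa=\frac{\exp(2B/b)-1}{2B/b}, \tag{9}
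$$

on every link of positive age of every open network. If $b\ge2B$, the last term of the bound is at most $6B/\sqrt{Kt}$.

Moreover, let $\mathcal H$ be a connected component of $\mathcal G_\infty$, finite or infinite.

(i) If $\mathcal H$ is SB with gauge $d$, its agents achieve bipartite consensus: $d_ix_i(t)-d_jx_j(t)=O(t^{-1/2})$ for each pair $i,j\in\mathcal H$.

(ii) If $\mathcal H$ is SUB, its agents achieve trivial consensus: $x_i(t)=O(t^{-1/2})$ for each $i\in\mathcal H$.

*Proof.* Take $s_k=b\ln t-w(a_k)=b\ln(t/a_k)$, which is nonnegative. For $s_k\le2B$, convexity of the exponential gives

$$
-\dot s_k=b\Big(\frac1{a_k}-\frac1t\Big)=\frac bt\big(\exp(s_k/b)-1\big)\le\frac\kappa t\,s_k .
$$

Thus (H1) holds with $\mu=\kappa/t$. Let

$$
R(t)=\sqrt{\frac{4Kt}{4\kappa+1}} .
$$

Then $\mu+\dot R/(2R)=(\kappa+\frac14)/t=K/R^2$, which is (8). A link born at $t_l>0$ has $s_k\to\infty$ as $t\downarrow t_l$, and $R(0^+)=0$, so (H2) holds. Theorem 1 gives (9). If $b\ge2B$, then $\kappa\le\exp(1)-1<2$, so $2\sqrt{4\kappa+1}<6$.

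A persistent link whose last birth is at time $\theta$ has $\ln(t/a_k)=\ln(t/(t-\theta))=O(1/t)$. By (9) and Lemma 1(i), every fixed signed walk in $\mathcal H$ therefore has rise $O(t^{-1/2})$.

In case (i), a path from $j$ to $i$, signed by the gauge, has rise $d_ix_i-d_jx_j$. In case (ii), a closed walk at $i$ with negative sign product has rise $\pm2x_i$. ∎

**Remark 3.** Convergence holds for every $b>0$ and every $B$, and (4) does not involve $t$. The agents thus need neither the bound $B$ nor a common clock.

If changes never stop, item (i) asserts agreement but does not assert that the common value has a limit. If there is a last switch, then afterwards $\max_{\mathcal H}d_ix_i$ is nonincreasing and $\min_{\mathcal H}d_ix_i$ is nondecreasing, as in Remark 1. In that case $x_i\to\alpha d_i$ for some $\alpha$, which is the conclusion of [7, Theorem 5].

## VI. Optimality and the Cost of Antagonism

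The lower bound for signed networks rests on an identity. On a path of equally old antagonistic links, every admissible protocol makes the gauge-transformed averages of neighboring states solve a diffusion equation. The protocol need not be odd, smooth or time invariant.

**Theorem 4.** Consider any admissible protocol with gain $K$, and let $\theta\ge0$ and $T>0$. There are entry states in $[-B,B]$ and an SB open network, consisting of two paths born at time $0$ and joined by a link $*$ born at time $\theta$, such that at time $\theta+T$,

$$
|e_*|+\big(8\sqrt{KT}+4\big)\max_{k\ne *}|e_k|\ge\frac{3B}2. \tag{10}
$$

*Proof.* Let $n=\lceil4\sqrt{KT}\rceil$. The two paths have agents $-2n-1,\dots,0$ and $1,\dots,2n+2$, and $*=\{0,1\}$. All links are negative. Write

$$
\eta_i=x_i+x_{i+1},\qquad y_i=(-1)^ix_i,\qquad Y_i=\frac{y_i+y_{i+1}}2 .
$$

Both endpoints of $\{i,i+1\}$ see the error $\eta_i$, and $|\eta_i|=|y_{i+1}-y_i|$. Start with $y_i=B$ for $i\ge1$ and $y_i=-B$ for $i\le0$. All errors within the two paths vanish, so no agent moves before time $\theta$.

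Let $F_t(p,q)$ be the input of an agent with two negative links of age $t$ and errors $p,q$. It is symmetric in $p$ and $q$. For $2\le|i|\le2n$, agents $i$ and $i+1$ are both of this kind. By (b) and (c) of Definition 2,

$$
\dot x_i-\dot x_{i+1}=F_t(\eta_{i-1},\eta_i)-F_t(\eta_{i+1},\eta_i)=c_i(t)(\eta_{i+1}-\eta_{i-1})
$$

for some $c_i(t)\in[0,K]$. Direct substitution gives

$$
2Y_i=(-1)^i(x_i-x_{i+1}),\qquad 2\Delta Y_i=(-1)^i(\eta_{i+1}-\eta_{i-1}).
$$

Consequently,

$$
\dot Y_i=c_i(t)\,\Delta Y_i,\qquad 2\le|i|\le2n. \tag{11}
$$

For $1\le i\le2n+1$ and $t\ge\theta$, define

$$
Z_i=B-\frac{2B}{n^2}\big[(i-n-1)^2+2K(t-\theta)\big].
$$

We have $Z_i\le Y_i$ at time $\theta$. At $i=1$ and $i=2n+1$, we always have $Z_i\le-B\le Y_i$. A positive maximum of $Z_i-Y_i$ must therefore occur at an interior index. There, $\Delta Y_i\ge\Delta Z_i=-4B/n^2$, and (11) gives

$$
\dot Y_i\ge-4KB/n^2=\dot Z_i .
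$$

By Lemma 2, $Z_i\le Y_i$ throughout. In particular,

$$
Y_{n+1}(\theta+T)\ge B-\frac{4BKT}{n^2}\ge\frac{3B}4 .
$$

The same argument applied to $-Y_{-i}$ gives $Y_{-n-1}(\theta+T)\le-3B/4$. Hence one of $y_{n+1},y_{n+2}$ exceeds one of $y_{-n-1},y_{-n}$ by at least $3B/2$. The path between these two agents consists of $*$ and at most $2n+2\le8\sqrt{KT}+4$ other links. This proves (10). ∎

It follows that neither the rate in (9) nor its dependence on the relative age $a_k/t$ can be avoided.

**Corollary 1.** Consider any admissible protocol with gain $K$.

(i) For each $t\ge1/K$, there are a fixed SB path and initial states in $[-B,B]$ for which $\max_k|e_k(t)|\ge B/(9\sqrt{Kt})$.

(ii) Suppose that, on all open networks, links of age $t$ satisfy $|e_k(t)|\le CB/\sqrt{Kt}$, where $C\ge1$. Then, for each $t\ge(16C)^2/K$, some open network has a link of age $t/(32C)^2$ with $|e_k(t)|\ge B$.

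*Proof.* For (i), take $\theta=0$ and $T=t$ in (10), and use $8\sqrt{Kt}+5\le13\sqrt{Kt}$. For (ii), take $T=t/(32C)^2$ and $\theta=t-T$. The second term in (10) is then at most $B/4+B/4$. ∎

We next determine the best ultimate error in (3), and compare it with what the edge-based structure of [7] allows. Call a protocol *edge-based* if

$$
u_i=-\sum_j\phi_{ij},\qquad \phi_{ji}=-\sigma_{ij}\phi_{ij}.
$$

The link forces $\phi_{ij}$ may be computed in any way, even centrally and with memory. The linear protocol with $k_1=K$ is edge-based, with $|\phi_{ij}|\le2KB$.

**Theorem 5.** Let $0<\lambda\le K$. For given classes of protocols and networks, let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which some protocol in the first class is $(\lambda,\varepsilon)$-practically stable on the second.

(i) For admissible protocols with gain $K$, on all open networks or on those that are SB at all times,

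$$
\frac B{15}\sqrt{\frac\lambda K}\le\varepsilon^*\le4B\sqrt{\frac\lambda K}.
$$

(ii) For admissible protocols with gain $K$, on cooperative open networks,

$$
\frac B4\,\frac\lambda K\le\varepsilon^*\le2B\,\frac\lambda K .
$$

(iii) For edge-based protocols with $|\phi_{ij}|\le2KB$, on the signed or the cooperative open networks of degree at most $D$, where $D\ge3$,

$$
\frac B{9\log_2(2K/\lambda)}\le\varepsilon^*\le\frac{8B\log_2(2D)}{\log_2(2K/\lambda)} .
$$

*Proof.* Each lower bound uses a network in which one link $*$ is born at time $\theta$ and all others are born at time $0$. Set $T=(\ln4)/\lambda$. If (3) holds, then $|e_*(\theta+T)|\le B/2+\varepsilon$. From time $\theta$ on, all other errors are at most

$$
\varepsilon'=\varepsilon+2B\exp(-\lambda\theta),
$$

which tends to $\varepsilon$ as $\theta\to\infty$. Each upper bound uses the slacks $s_k=2B\exp(-\lambda a_k)$.

*(i)* The upper bound is Theorem 2. Letting $\theta\to\infty$ in (10) gives

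$$
B\le(8\sqrt{KT}+5)\,\varepsilon\le15\sqrt{K/\lambda}\;\varepsilon .
$$

*(ii), lower bound.* Take linked agents $1,2$ at state $B$, linked agents $3,4$ at state $-B$, and $*=\{2,3\}$. No agent moves before $\theta$. Afterwards, agents $1$ and $4$ have speed at most $K\varepsilon'$. At time $\theta+T$, therefore,

$$
2B-2KT\varepsilon'\le x_1-x_4\le B/2+\varepsilon+2\varepsilon' .
$$

Letting $\theta\to\infty$ gives $3B/2\le(3+2KT)\varepsilon\le6K\varepsilon/\lambda$.

*(ii), upper bound.* Let $z_{ij}=-e_{ij}-s_{ij}=x_j-x_i-s_{ij}$. The protocol $u_i=K\max_j(z_{ij})_+$ is admissible with gain $K$. Let $\Psi$ be the maximum, over ordered pairs of neighbors, of

$$
\Psi_{ij}=z_{ij}-\frac\lambda K(B-x_i).
$$

At the birth of a link, $\Psi_{ij}\le0$, and on surviving links $\Psi_{ij}$ is continuous.

Suppose that $\Psi_{ij}=\Psi>0$. Then $z_{ij}$ is positive and is the largest such term at agent $i$, so $u_i=Kz_{ij}$. By the definition of $\Psi$,

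$$
u_j\le K\Psi+\lambda(B-x_j)=u_i-\lambda(z_{ij}+s_{ij}).
$$

Hence

$$
\dot\Psi_{ij}=u_j-u_i+\lambda s_{ij}+\frac\lambda Ku_i\le0 .
$$

Lemma 2, applied on successive intervals, gives $\Psi\le0$. Thus $|e_k|\le s_k+2B\lambda/K$.

*(iii), lower bound.* Take two cooperative complete binary trees of depth $n=\lceil\log_2(8K/\lambda)\rceil$, started at $B$ and $-B$, and let $*$ join their roots. Each tree has $N=2^{n+1}-1\ge15K/\lambda\ge8KT$ agents.

Forces within a tree cancel in the sum of its states. By time $\theta+T$, its mean has therefore moved by at most $2KBT/N\le B/4$. So some two agents differ by at least $3B/2$, and they are joined by $*$ and at most $2n$ other links. Letting $\theta\to\infty$ gives

$$
B\le(2n+1)\varepsilon\le9\log_2(2K/\lambda)\,\varepsilon .
$$

*(iii), upper bound.* Define a constant $R$ by $(2D)^{2R}=2K/\lambda$, and set $h=2B/R^2$. Let

$$
f(z)=B\lambda\Big[(2D)^{\min\{z_+,\,4B/R\}/h}-1\Big],\qquad \phi_{ij}=f(e_{ij}-s_{ij})-f(-e_{ij}-s_{ij}).
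$$

Since $4B/(Rh)=2R$, we have $0\le f\le2KB$. The protocol is thus edge-based with $|\phi_{ij}|\le2KB$. On graphs of degree at most $D$, it is also admissible with some finite gain.

Under the premise of (H3), put $A=(2D)^{(g-h)/h}\ge1$. Then

$$
d\,u_i\le-f(g)+Df(g-h)=-B\lambda(DA+D-1)\le-B\lambda .
$$

Theorem 1 with $\mu=\lambda$ gives (3) with $\varepsilon=4B/R$, which is the stated bound. ∎

Finally, a time-invariant admissible protocol must use the ages.

**Proposition 1.** If an admissible protocol depends neither on time nor on ages, then some open network with four agents at all times has a persistent link with $|e_k(t)|\ge B/3$ for all $t$.

*Proof.* Take a path of four agents with negative links. Let $F(\cdot,\cdot)$ be the input of an inner agent as a function of its two errors, and set $p=B/3$.

Suppose that $F(p,-p)\ge0$. Start both inner agents at $p/2$ and both end agents at $-B$. Every $1/(4K)$ time units, replace the end agents by new agents at $-B$. Speeds are at most $2KB$, so the end states never exceed $-B/2$.

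By symmetry and uniqueness, the inner agents share a state $z$. Whenever $z<p/2$, each sees an error $2z<p$ on the middle link and an error below $-p$ on its other link. Then $\dot z\ge F(p,-p)\ge0$. Hence $2z\ge p$ at all times.

If $F(p,-p)<0$, negate all entry states. Since $F(-p,p)=F(p,-p)$, the same argument gives $2z\le-p$ at all times. ∎

## VII. An Illustrative Example

Two hubs with equal initial states are joined by a negative link. Every $\tau$ time units, each hub gains a new leaf, which enters with state $B$ and is attached by a positive link. The graph is always a connected SB tree. No agent leaves and no sign changes, but there is no last switch.

Under the linear protocol, the hubs share a state $z$, so the error between them is $2z$. Let $n(t)=\lfloor t/\tau\rfloor$, and let $S$ be the sum of the states of one hub and its leaves. Then

$$
S(t)=S(0)+Bn(t)-2k_1\int_0^tz(s)\,ds,\qquad \dot z=k_1\big[S-(n+3)z\big].
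$$

If $z$ tended to zero, we would have $S=Bt/\tau+o(t)$ and hence $\dot z\to\infty$, a contradiction. The error between the hubs therefore does not tend to zero, however large the constant dwell time $\tau$ and the gain $k_1$ are.

Under (4) with $w(a)=2B\ln a$, Theorem 3 bounds the same error by $6B/\sqrt{Kt}$ for every $\tau$.

## VIII. Conclusions

For single integrators with bounded entry states on undirected signed graphs, giving priority to older links secures bipartite or trivial consensus on each component of the persistent graph. No dwell time, connectivity, size bound or last switch is needed. Among admissible protocols, both the worst-case convergence rate and the trade-off between recovery rate and ultimate error have the optimal order. That trade-off follows a square-root law on signed networks and a linear law on cooperative ones.

The signed lower bound does not cover protocols that use identifiers, absolute state measurements or auxiliary messages. Determining the optimal rates for such protocols, and finding the corresponding containment result on signed digraphs, are natural next steps.
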